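# Hidden Vertices versus Annotation Size in the Representation of Marginalized DAGs

Claude

*Autonomous unpublished manuscript*

#### Abstract

A set-annotated graph is a simple undirected graph whose edges and vertices are deleted when prescribed sets of variables miss the tested triplet. We determine how many such annotation elements are needed, in the worst case, to represent a marginalized DAG relation on $n$ variables when $k$ hidden vertices may be kept. For $k=\lfloor n/2\rfloor$, $O(n^2)$ elements suffice. For $k=n/2-\delta$ with $\delta\ge\sqrt n\log^2 n$ the number is $2^{\Theta(\delta^2/n)}$, and for $k=o(n)$ it is $3^{n/3+o(n)}$. We also give a counterexample to Paz's construction of generalized annotated graphs, and repair the construction.

## 1 Introduction

The subject of this paper is the size of annotated graphs that represent the independency relation of a Directed Acyclic Graph (DAG) marginalized over $n$ of its variables. In the Annotated Graph (AG) model of Paz [3, 2003], a triplet is tested by deleting parts of a fixed undirected graph and then checking for separation. Each deletion is governed by an *element*, which names a set of variables and takes effect when the triplet contains none of them. To handle marginalization, Paz [4, 2006] replaced these sets by graphs and obtained the Generalized Annotated Graph (GAG) model. He gave an example in which his construction has exponentially many cutsets, but no lower bound that applies to every annotation by sets.

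Another way to keep an annotation small is to retain *hidden* vertices, which never occur in a triplet. One may retain all the latent variables, or one copy of each observed variable. The second device is implicit in the two marks per vertex of Shachter [10, 1998], and is used for moral graphs in [12, 2026]. Mixed graphs (Verma and Pearl [11, 1991], Richardson and Spirtes [9, 2002]) need no hidden vertices, but they are tested by a different criterion. The closest lower bound known to us is that of Geiger, Paz and Pearl [2, 1994], who showed that a marginalized DAG may need exponentially many statements in any probabilistic basis. Their count of transversals reappears in Lemma 7. It does not by itself bound annotations: the version of their example used in [4] has a polynomial annotation by sets, with no hidden vertices, under the deletion rules of the GAG model (Section 4.1).

Our main result, Theorem 1, is the trade-off between hidden vertices and elements, for simple graphs in which an edge may carry several elements. With $\lfloor n/2\rfloor$ hidden vertices, $O(n^2)$ elements suffice. With $n/2-\delta$ hidden vertices, where $\delta\ge\sqrt n\log^2n$, the worst case is $2^{\Theta(\delta^2/n)}$. With $o(n)$ hidden vertices it is $3^{n/3+o(n)}$. The lower bounds and the $O(n^2)$ bound hold under the deletion rules of both models. The other upper bounds use the GAG rules, in which deleting an edge does not force the deletion of vertices.

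Annotated graphs resemble monotone switching networks (see Potechin [6, 2009]), and cutting a spanning tree at absent vertices is a standard idea in fault-tolerant connectivity (see Duan and Pettie [1, 2020]). We use no results from these areas. The proofs are also independent of [4], whose construction needs a correction (Section 4.3).

## 2 Preliminaries

### 2.1 Definitions and notations

A triplet $t=(X;Y|Z)$ consists of disjoint sets of variables, and $v(t)=X\cup Y\cup Z$. For a DAG $D$ and a set $S$ of $n$ of its vertices, $R_S(D)$ is the set of triplets over $S$ that are represented in $D$ by d-separation. The other vertices of $D$ are *latent*. Undirected graphs (UGs) are simple. Logarithms are to base 2 unless indicated otherwise.

### 2.2 Marginalized DAG – model

The *latent projection* of $D$ is a mixed graph $M$ on $S$. It has an arc $a\to b$ if $D$ has a directed path from $a$ to $b$ with latent inner vertices. It has an edge $a\leftrightarrow b$ if some latent vertex has such paths to both $a$ and $b$. Let $B$ be the UG formed by the bidirected edges.

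The sets $\mathrm{An}(T)$ and $\mathrm{De}(T)$ of ancestors and descendants are taken in $M$ and include $T$. A set $A$ is *ancestral* if $\mathrm{An}(A)=A$. Its *districts* are the components of the subgraph of $B$ induced on $A$.

Let $P(v)$ consist of $v$ and its children in $M$. Two vertices $u,v\in A$ are *linked in* $A$ if some district of $A$ meets both $P(u)$ and $P(v)$. Equivalently, $M$ has a path from $u$ to $v$ within $A$ all of whose inner vertices are colliders. Notice that if $A$ is ancestral and $v\notin A$, then $P(v)$ misses $A$.

**Lemma 1** *A triplet $t=(X;Y|Z)$ is in $R_S(D)$ if and only if $Z$ separates $X$ from $Y$ in the UG on $A=\mathrm{An}(v(t))$ whose edges are the pairs linked in $A$.*

This is the augmentation criterion of Richardson [7, 2003], combined with the fact that latent projection preserves separation [8, 2017, Proposition 4].

### 2.3 Set-annotated graph – model

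A *set-annotated graph* (SAG) over $S$ is a pair $(G,K)$. Here $G$ is a UG on $S\cup H$, where $H$ is the set of *hidden* vertices, and $K$ is a set of elements $(d,r)$. The *range* $r$ is a set of vertices. The *domain* $d$ is an edge of $G$ or is empty, and in the latter case the element is *degraded*. Several elements may have the same domain.

For $T\subseteq S$ the *test graph* $G(T)$ is obtained as follows.

1. For each nondegraded $(d,r)\in K$ with $r\cap T=\emptyset$, delete the edge $d$.
2. For each degraded $(\emptyset,r)\in K$ with $r\cap T=\emptyset$, delete the vertices of $r$.

A triplet $t=(X;Y|Z)$ over $S$ is represented if $Z$ separates $X$ from $Y$ in $G(v(t))$. If $T\subseteq T'$, then $G(T)$ is a subgraph of $G(T')$.

**Remark 1** This is Algorithm MDT of [4] with sets in place of annotation graphs. Algorithm L2 of the AG model deletes both $d$ and $r$. An AG is therefore a SAG that contains $(\emptyset,r)$ along with each $(d,r)$. Our lower bounds count distinct ranges, so they apply to AGs without loss.

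Let $F(n,k)$ be the least number such that every relation $R_S(D)$ with $|S|=n$ is represented by a SAG with at most $k$ hidden vertices and at most $F(n,k)$ elements.

## 3 The Size of Annotated Graphs Equivalent to Marginalized DAGs

### 3.1 Preliminary simplification

We call the members of $S\cup H$ *nodes*. A *rule* assigns to every $A\subseteq S$ a UG $G_A$ on the nodes, increasing with $A$. The rule is *correct* if, for every ancestral $A$, two vertices of $A$ are linked in $A$ exactly when $G_A$ joins them by a path with no inner vertex in $A$.

A *list* for a pair of nodes $zz'$ is a family of subsets of $S$ such that $zz'$ is absent from $G_A$ exactly when $A$ misses some member of the family.

**Lemma 2** *Given a correct rule and a list for each pair, let $G$ be complete and let $K$ contain $(zz',\mathrm{De}(\Lambda))$ for each $\Lambda$ in the list of $zz'$. Then $(G,K)$ represents $R_S(D)$. If the vertices of $S\setminus A$ are isolated in $G_A$ for every ancestral $A$, it also does so under Algorithm L2.*

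*Proof:* $T$ misses $\mathrm{De}(\Lambda)$ if and only if $A=\mathrm{An}(T)$ misses $\Lambda$. Hence $G(T)=G_A$. Cutting a path of $G_A$ at its vertices in $A$ gives a sequence of linked pairs. Conversely, every linked pair can be expanded into a path with no inner vertex in $A$. Since $Z\subseteq A$, Lemma 1 gives the first assertion. The additional vertices deleted by L2 lie in $S\setminus A$, which gives the second. □

Most of our rules have the following form. Each node $z$ has a *region* $R_z(A)\subseteq A$, increasing with $A$. There is also a family $\mathcal L$ of sets connected in $B$, which includes all singletons and in which any two members are nested or disjoint. Write $\overline R$ for $R$ together with its neighbors in $B$. Put $P(z)=\emptyset$ for hidden $z$, and let

$$Q_z(A)=P(z)\cup\overline{R_z(A)}.$$

Two nodes $z,z'$ are adjacent in $G_A$ if they have a *witness*, that is, a set $W\in\mathcal L$ with $W\subseteq A$ that meets both $Q_z(A)$ and $Q_{z'}(A)$. We require three properties.

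- **(R1)** $R_z(A)$ is empty or connected in $B$. For $z\in S$, the set $R_z(A)\cup\{z\}$ is connected in $B$.
- **(R2)** Call a vertex of $A$ *covered* if it lies in $R_z(A)$ for some node $z\notin A$. Every set of uncovered vertices of $A$ that is connected in $B$ lies in a member of $\mathcal L$ contained in $A$.
- **(R3)** Each value $R$ of the region of $z$ has a *stop set*. It is missed by every $A$ with $R_z(A)=R$, and every $A'$ that misses it has $R_z(A')\subseteq R$.

**Lemma 3** *Such a rule is correct. Suppose that each region takes at most $\nu$ values, and that the sizes of pairwise disjoint members of $\mathcal L$ always have product at most $\omega$. Then every pair has a list of size at most $\nu^2\omega$.*

*Proof:* Let $A$ be ancestral. Say that $z$ *belongs to* a district $C$ if $P(z)$ meets $C$, or if $z\notin A$ and $\emptyset\ne R_z(A)\subseteq C$. A node outside $A$ belongs to at most one district. By (R1), if $Q_z(A)$ meets $C$ then $z$ belongs to $C$. So both ends of an edge belong to the district that contains its witness. Along a path with no inner vertex in $A$ this district cannot change. If the ends of the path are in $A$, they are therefore linked.

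Conversely, let $u,v$ be linked. Take a path of $B$ within $A$ from $P(u)$ to $P(v)$. For each covered vertex on it choose a node outside $A$ that covers it, and write down $u$, the chosen nodes in order, and $v$. Two consecutive entries $z,z'$ enclose a stretch of uncovered vertices. If the stretch is nonempty, (R2) supplies a witness for $z,z'$. If it is empty, one covered vertex lies in both $Q_z(A)$ and $Q_{z'}(A)$ and is a witness. Thus consecutive entries are equal or adjacent, and the rule is correct.

To form a list, fix values $R,R'$ of the two regions. The minimal members of $\mathcal L$ that meet both $P(z)\cup\overline R$ and $P(z')\cup\overline{R'}$ are pairwise disjoint. List every set made of the two stop sets and one vertex from each of these minimal members. If $A$ misses a listed set, it contains no witness. If $A$ contains no witness, it misses one of the sets listed for $R=R_z(A)$ and $R'=R_{z'}(A)$. □

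### 3.2 Three procedures

#### 3.2.1 Procedure P1: pairing

1. Take a maximal matching of $B$ and create a hidden vertex $z_e$ for each of its edges $e$.
2. Give $z_e$ the region $e\cap A$, and give the vertices of $S$ empty regions.
3. Let $\mathcal L$ consist of the singletons.

**Lemma 4** *Procedure P1 uses at most $\lfloor n/2\rfloor$ hidden vertices and $18n^2$ elements. The result is also valid under Algorithm L2.*

*Proof:* (R1) is clear. (R2) holds because unmatched vertices are nonadjacent in $B$. The stop set of a value $R$ of the region of $z_e$ is $e\setminus R$. So $\nu=4$ and $\omega=1$, and there are at most $9n^2/8$ pairs of nodes. If $A$ is ancestral and $v\in S\setminus A$, then $Q_v(A)=P(v)$ misses $A$, so $v$ is isolated. Apply Lemmas 2 and 3. □

#### 3.2.2 Procedure P2: borrowing

Here the variables outside $A$ do the work of hidden vertices. Fix a depth-first search forest of $B$, so that of any two vertices adjacent in $B$ one lies above the other. A *subtree* consists of a node and everything below it. A *twig* is a minimal subtree with at least two vertices. Twigs are disjoint, so their number $\tau$ is at most $n/2$.

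1. Either use no hidden vertices, or hang one hidden vertex as a new leaf under the root of each twig.
2. Consider the path that starts at the forest parent of $z$ and goes up to the root. Let $R_z(A)$ be its longest initial segment contained in $A$. A root has the empty region.
3. Let $\mathcal L$ consist of the singletons of $S$ and the subtrees that contain no hidden vertex.

**Lemma 5** *Procedure P2 gives a SAG with no hidden vertices and at most $n^4\,3^{n/3}$ elements, and a SAG with $\tau$ hidden vertices and $O(n^4)$ elements.*

*Proof:* (R1) is clear. The stop set consists of the next vertex on the upward path, if there is one. Thus $\nu\le n+1$.

Suppose the subtree of $y\in A$ is not contained in $A$. Walk down from $y$ toward a node outside $A$, and stop at the first such node $z$. Then $y\in R_z(A)$. Hence the subtree of every uncovered vertex is contained in $A$. Of two adjacent uncovered vertices one is above the other, so they lie in the same maximal subtree contained in $A$. This proves (R2).

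Since $i\le3^{i/3}$ for all positive integers $i$, we have $\omega\le3^{n/3}$. If every twig has a hidden vertex, then $\mathcal L$ contains only singletons and $\omega=1$. Apply Lemmas 2 and 3. □

#### 3.2.3 Procedure P3: sharing

Let $k=n/2-\delta$ with $\delta\le n/16$, and suppose that $\tau>k$. Let $m$ be the number of twigs with exactly two vertices; we call them *couples*. From $2m+3(\tau-m)\le n$ we get $m>n/2-3\delta\ge5n/16$. No edge of $B$ joins different couples. Put

$$\gamma=n-m-k=n/2-m+\delta,\qquad\text{so that}\qquad 1\le\gamma<4\delta<m.$$

1. Split the couples into $\gamma$ groups, each of size at least $g=\lfloor m/\gamma\rfloor$. Choose a *leader* in each group.
2. Create a hidden vertex $z_e$ for each couple $e$ that is not a leader, and a hidden *twin* $z_c$ for each vertex $c$ in no couple. This makes $(m-\gamma)+(n-2m)=k$ hidden vertices.
3. Call the vertices of $S$ and the twins *plain*. Put $Q(v)=P(v)$ for $v\in S$, and $Q(z_c)=\overline{\{c\}}$. A plain node $z$ *touches* $e$ if $Q(z)$ meets $e$. It is *awake* unless it is a twin $z_c$ with $c\notin A$.
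4. Join $z_e$ to an awake plain node $z$ that touches $e$ in two cases: if $e\subseteq A$, or if the leader of the group of $e$ is contained in $A$ and is touched by $z$.
5. A leader is *exposed* to two plain nodes if it is the only couple of its group that both touch. Join two awake plain nodes $z,z'$ if $Q(z)\cap Q(z')$ meets $A$, or if $A$ contains a leader exposed to them.

**Lemma 6** *For some choice of leaders, Procedure P3 gives a SAG with $O(n^2)\exp(103\delta^2/n)$ elements.*

*Proof:* We follow the proof of Lemma 3. An awake twin $z_c$ belongs to the district of $c$. The node $z_e$ belongs to the district containing $e$ if $e\subseteq A$. Otherwise it belongs to the district containing the leader of its group, provided this leader is contained in $A$. Each node outside $A$ again belongs to at most one district, and the two ends of each edge belong to a common district. So the ends of a path with no inner vertex in $A$ are linked whenever they lie in $A$.

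For the converse, let each awake twin cover its vertex. A nonempty uncovered stretch is a single vertex or a couple. Two distinct consecutive entries are therefore awake plain nodes that are adjacent by step 5, or that both touch a couple $e\subseteq A$. In the latter case:

- If $e$ is not a leader, both are adjacent to $z_e$.
- If $e$ is a leader and both touch another couple $e'$ of its group, both are adjacent to $z_{e'}$.
- Otherwise $e$ is exposed to them, and they are adjacent to each other.

Hence the rule is correct.

A pair containing some $z_e$ has a list of size at most 5. A plain pair $zz'$ with $b$ exposed leaders has a list of size at most $2+2^b$. It consists of $\{c\}$ for each twin $z_c$ in the pair, and the sets made of $Q(z)\cap Q(z')$ and one vertex from each exposed leader.

Choose the leaders uniformly and independently. Each group contributes to $b$ with probability at most $1/g$, so

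$$\mathbf E\,2^b\le(1+1/g)^\gamma\le\exp(2\gamma^2/m)\le\exp(103\delta^2/n).$$

Sum over all pairs and fix leaders for which the total is at most its expectation. □

### 3.3 A hard example

#### 3.3.1 The DAG

Let $\ell\ge2$, $m\ge1$ and $\ell m+2s\le n$. Take two disjoint sets $\Phi,\Psi$ of $s$ variables each, called *sources*, and subsets $U_1,\dots,U_m$ of $\Phi\cup\Psi$. For each *index* $j\le m$ take a *chain*

$$c_{j,1}\leftrightarrow c_{j,2}\leftrightarrow\dots\leftrightarrow c_{j,\ell},$$

in which every bidirected edge stands for its own latent parent. Draw arcs from $U_j\cap\Phi$ into $c_{j,1}$ and from $U_j\cap\Psi$ into $c_{j,\ell}$. Any remaining variables are isolated.

Let $(G,K)$ be a SAG representing this relation. Every $T\subseteq S$ that contains all the sources is ancestral. Apply Lemma 1 to the triplet $(u;v|T\setminus\{u,v\})$. For such $T$ and distinct $u,v\in T$ we get:

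$$u,v\text{ are linked in }T\iff G(T)\text{ joins them by a path with no inner vertex in }T.\tag{1}$$

For a set $J$ of indices, let $T_J$ consist of the sources and the chains indexed by $J$, and write $T_j$ for $T_{\{j\}}$. Two sources are linked in $T_J$ exactly when some $U_j$ with $j\in J$ contains both. Hence:

$$\text{if }G(T_J)\text{ joins distinct sources by a walk with hidden inner vertices, some }U_j\ (j\in J)\text{ contains both.}\tag{2}$$

A *demand* is a triple $(j,x,y)$ with $x\in U_j\cap\Phi$ and $y\in U_j\cap\Psi$. By (1) we may fix, for every demand, a path $\pi(j,x,y)$ from $x$ to $y$ in $G(T_j)$ with no inner vertex in $T_j$. Let $\ell^{\mu}$ be the number of distinct ranges in $K$.

**Lemma 7** *The inner vertices of $\pi(j,x,y)$ are hidden. No path is used by more than $\mu$ demands.*

*Proof:* Suppose an inner vertex $w$ lies in $S$. The path survives in $G(T_j\cup\{w\})$, so by (1) the vertex $w$ is linked to both $x$ and $y$ in $T_j\cup\{w\}$. But $w$ has no children and no $B$-neighbor in $T_j$, so it is linked only to its parents. No vertex has parents in both $\Phi$ and $\Psi$, a contradiction.

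Now let $\pi=\pi(j,x,y)$ for all $j$ in a nonempty set $J$. Choose one vertex from each chain indexed by $J$, and remove the chosen vertices from $T_J$ to get $T$. Then $x,y$ are not linked in $T$. By (1), some element whose range $r$ misses $T$ deletes a part of $\pi$. For each $j\in J$ the path $\pi$ survives in $G(T_j)$, so $r$ meets $T_j$. It can do so only in the chosen vertex. Thus $r\cap T_J$ is exactly the set of chosen vertices, and the $\ell^{|J|}$ choices give distinct ranges. □

#### 3.3.2 The choice of the sets $U_j$

Fix $q_0<1$ and let $q\le q_0$. Put

$$p=q^2,\qquad \rho=\left\lceil\frac{5\ln n}{(1-q)^2}\right\rceil+1=O(\log n),\qquad \lambda=(\rho+3)\log n.$$

**Lemma 8** *If $n$ is large and $qs\ge\log^4n$, there are sets $U_j$ with the following properties.*

- *(a) Each $U_j$ has at least $(1-1/\log n)qs$ members in each of $\Phi$ and $\Psi$.*
- *(b) For $1\le i\le\rho$, any $i$ of the sets have at most $2q^is+\lambda$ common members in each of $\Phi$ and $\Psi$.*
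- *(c) Each pair $x\in\Phi$, $y\in\Psi$ lies in at most $2pm+\lambda$ of the sets.*
- *(d) There are no distinct indices $j_1,\dots,j_\rho$ and distinct sources $x_1,\dots,x_\rho$ such that, for all $a\ne b$, we have $x_a\in U_{j_b}$ or $x_b\in U_{j_a}$.*

*Proof:* Put each source in each set independently with probability $q$. By Chernoff's bound, (a) fails with probability at most $2n\exp(-\frac12\log^2n)$.

A binomial variable $\xi$ with mean $\theta$ has $\mathbf E\,2^\xi\le e^\theta$. It therefore exceeds $2\theta+\lambda$ with probability at most $2^{-\lambda}=n^{-\rho-3}$. Properties (b) and (c) involve at most $2\rho n^\rho+n^2$ such variables.

In (d) there are at most $n^{2\rho}$ choices. For each choice the $\binom\rho2$ conditions are independent, and all of them hold with probability at most $\exp(-(1-q)^2\binom\rho2)\le n^{-5\rho/2}$. So the total probability of failure tends to 0. □

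#### 3.3.3 A property of hidden vertices

Take the sets of Lemma 8. For a hidden vertex $z$, let $N_j(z)$ be the set of sources that are joined to $z$ in $G(T_j)$ by a path whose other vertices are all hidden. Call $z$ *active at* $j$ if $|N_j(z)|\ge2$. In that case $N_j(z)\subseteq U_j$ by (2). If $z$ lies on $\pi(j,x,y)$, then $x,y\in N_j(z)$.

Say that $z$ *owns* $j$ if it is active at $j$ and $N_j(z)$ is not contained in $U_i\cup U_{i'}$ for any $i,i'\ne j$, where $i=i'$ is allowed.

**Lemma 9** *Let $z$ be hidden.*

- *(i) If $z$ is active at $i\ne j$, then $N_i(z)\subseteq U_j$ or $N_j(z)\subseteq U_i$. In particular, $z$ owns at most one index.*
- *(ii) If $z$ owns $i$, $z'$ owns $i'$, and $i,i',j$ are distinct, then no path $\pi(j,x,y)$ contains both $z$ and $z'$.*
- *(iii) There are a set $I_z$ of fewer than $\rho$ indices at which $z$ is active, and a set $O_z$ of fewer than $\rho$ sources, such that $N_j(z)\subseteq O_z$ whenever $z$ is active at $j\notin I_z$.*
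- *(iv) The number of demands $(j,x,y)$ such that $j\in I_z$, $z$ does not own $j$, and $z$ lies on $\pi(j,x,y)$, is at most*
$$\eta=\frac{48p^2s^2}{1-p}+(4\rho+8)\lambda^2 .$$

*Proof:* (i) Otherwise take $w\in N_i(z)\setminus U_j$ and $w'\in N_j(z)\setminus U_i$. They are distinct because $w\in U_i$. They are joined through $z$ in $G(T_{\{i,j\}})$, contrary to (2).

(ii) Take $w\in N_i(z)\setminus(U_j\cup U_{i'})$ and $w'\in N_{i'}(z')\setminus(U_j\cup U_i)$. They are distinct, and none of $U_i,U_{i'},U_j$ contains both. If $z,z'$ lay on $\pi(j,x,y)$, then $G(T_{\{i,i',j\}})$ would join $w$ to $z$, $z$ to $z'$, and $z'$ to $w'$ through hidden vertices. This contradicts (2).

(iii) Form the bipartite graph that joins each index $j$ at which $z$ is active to the members of $N_j(z)$. By (i), a matching of size $\rho$ would violate Lemma 8(d). By König's theorem the graph has a vertex cover of size less than $\rho$. Let $I_z$ and $O_z$ be its two parts.

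(iv) On the indices of $I_z$ not owned by $z$, draw an arrow from $i$ to $j\ne i$ when $N_i(z)\subseteq U_j$. By (i), every two indices are joined by an arrow. Order the indices by nondecreasing outdegree. The first $a$ of them span at least $\binom a2$ arrows, so the $a$-th has outdegree at least $(a-1)/2$.

Hence, if $j$ is in position $2h$ or $2h+1$ with $h\ge1$, then $N_j(z)$ lies in $h+1$ of the sets, counting $U_j$ itself. By Lemma 8(b) it has at most $w_h=2q^{h+1}s+\lambda$ members in each of $\Phi$ and $\Psi$. The first index $j$ is not owned, so $N_j(z)$ lies in some $(U_j\cap U_i)\cup(U_j\cap U_{i'})$ and has at most $2w_1$ members on each side. Since $w_h^2\le8p^{h+1}s^2+2\lambda^2$, the number of demands is at most

$$4w_1^2+2\sum_{h=1}^{\rho}w_h^2\le\eta.\qquad\square$$

#### 3.3.4 Counting the demands

**Lemma 10** *Fix $\ell$ and $q_0$. Suppose that $n^{-1/2}\le p\le q_0^2$, that $s\ge\frac13\sqrt n\log^2n$, and that the SAG has at most $k\le m$ hidden vertices. Then, uniformly in these parameters,*

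$$\mu\ \ge\ (1-o(1))\,p\,(m-k)-\frac{48kp^2}{1-p}-O(\log n).$$

*Proof:* Lemma 8 applies. Add isolated hidden vertices so that there are exactly $k$. Let $k_0$ be the number of indices that have an owner. For each of them designate one owner as *primary*. By Lemma 9(i) these $k_0$ vertices are distinct. Call the other $k-k_0$ hidden vertices *spare*.

Every index has at least $\Delta=(1-1/\log n)^2ps^2$ demands. So there are at least $(m-k_0)\Delta$ demands $(j,x,y)$ whose index has no owner. Assign each of them to the first of the following cases that applies to its path.

1. The path contains a vertex $z$ with $j\in I_z$. By Lemma 9(iv) there are at most $k\eta$ such demands.
2. The path contains a spare vertex $z$. Then $x,y\in O_z$. By Lemma 8(c) there are at most $(k-k_0)\rho^2(2pm+\lambda)$ such demands.
3. The path has an inner vertex. All its inner vertices are primary, so by Lemma 9(ii) there is exactly one. The path is $x-z-y$ with $x,y\in O_z$. There are at most $k\rho^2$ such paths, and by Lemma 7 they account for at most $k\rho^2\mu$ demands.
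4. The path is the edge $xy$. By Lemma 7 there are at most $s^2\mu$ such demands.

The assumptions give $\rho^2(2pm+\lambda)=o(ps^2)$. For large $n$, case 2 thus contributes at most $(k-k_0)\Delta$. Subtracting it leaves

$$(m-k)\Delta\ \le\ k\eta+(k\rho^2+s^2)\mu .$$

Divide by $s^2$, and use $k\rho^2=o(s^2)$ and $k\rho\lambda^2/s^2=O(\log n)$. □

### 3.4 The trade-off – Main Theorem

**Theorem 1** *Let $0\le k\le n/2$ and $\delta=n/2-k$.*

- *(a) $F(n,\lfloor n/2\rfloor)\le18n^2$.*
- *(b) $F(n,k)\le O(n^4)\exp(103\delta^2/n)$. If $n$ is sufficiently large and $\delta\ge\sqrt n\log^2n$, then $F(n,k)\ge2^{\delta^2/(800n)}$. In this range, therefore, $\log F(n,k)=\Theta(\delta^2/n)$.*
- *(c) For $n\ge5$ we have $3^{\lfloor(n-2)/3\rfloor}\le F(n,0)\le n^4\,3^{n/3}$. If $k=o(n)$, then $F(n,k)=3^{n/3+o(n)}$.*

*Part (a) and all the lower bounds also hold under Algorithm L2.*

*Proof:* Part (a) is Lemma 4, and the upper bounds in (c) follow from Lemma 5.

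For the upper bound in (b), suppose first that $\delta>n/16$. Then $3^{n/3}\le\exp(103\delta^2/n)$, and Lemma 5 applies. If $\delta\le n/16$, use Lemma 5 when $\tau\le k$ and Lemma 6 when $\tau>k$.

For the lower bound in (b), take

$$\ell=2,\qquad s=\lfloor\delta/2\rfloor,\qquad m=\lfloor n/2\rfloor-s,\qquad p=\frac{\delta}{200n}.$$

Then $m-k\ge(\delta-1)/2$ and $48kp^2/(1-p)\le25np^2=p\delta/8$. Also $p\delta\ge(\log^4n)/200$. Lemma 10 gives $\mu\ge(3/8-o(1))p\delta$. For large $n$ this is at least $p\delta/4=\delta^2/(800n)$.

For $k=0$, take $\ell=3$, $s=1$, $m=\lfloor(n-2)/3\rfloor$, and $U_j=\Phi\cup\Psi$ for all $j$. By Lemma 7 all $m$ demands use the same edge, so $\mu\ge m$.

For $k=o(n)$, take $\ell=3$, $s=\lceil n^{3/4}\rceil$, $m=\lfloor(n-2s)/3\rfloor$, and any fixed $p\in(0,1)$. Lemma 10 gives $\mu\ge(p-o(1))n/3$, and $p$ may be arbitrarily close to 1.

The assertion about L2 follows from Lemma 4 and Remark 1. □

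## 4 Extensions and Final Comments

### 4.1 Exponentially many cutsets do not force a large annotation

In the example of [4, Section 4.2], the graph $B$ consists of two cliques joined by a perfect matching. It has a Hamiltonian path, which is a depth-first search tree. The subtrees of this tree are nested, so $\omega\le n$ in Lemma 3. Procedure P2 therefore represents the example with no hidden vertices and $O(n^5)$ elements. The same holds whenever $B$ has a Hamiltonian path. The example of Section 3.3 escapes this because, by Lemma 7, no absent variable can be borrowed.

### 4.2 Parallel edges

The lower bounds depend on $G$ being simple, as it is in the AG and GAG models. Consider Procedure P2 without hidden vertices. Fix a pair $zz'$ and one of the at most $2n$ sets $W\in\mathcal L$. Either $W$ is never a witness for this pair, or it is one exactly when $A$ contains a fixed set $W'$. This set consists of $W$ and the shortest sufficient initial segments of the two upward paths.

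Give each such $W$ its own edge between $z$ and $z'$, with one element of range $\mathrm{De}(w)$ for each $w\in W'$. The resulting multigraph represents $R_S(D)$ with no hidden vertices and $O(n^4)$ elements. Thus an annotation graph can always be replaced by a short disjunction of annotations by sets, although by Theorem 1 a single such annotation may have to be exponentially large.

### 4.3 A correction to Procedure M

Procedure M of [4] merges all occurrences of a variable in an annotation graph (Section 3.2.2.4, step 5). This can create false dependencies. Consider the DAG with latent vertices $l_1,l_2$ and arcs

$$u\to a_i\leftarrow l_i\to b_i\leftarrow v\quad(i=1,2),\qquad a_1\to x\leftarrow b_2 .$$

The triplet $t=(u;v|\{a_1,b_2,x\})$ holds, by Lemma 1. The weak edge $uv$ arises from the paths $u-l_1-v$ and $u-l_2-v$ of the moral graph. The moral edge $ul_1$ has range $\{a_1,x\}$, and $l_2v$ has range $\{b_2,x\}$. After the merger, the annotation graph of $uv$ contains the path $u-x-v$. Since $x\in v(t)$, Algorithm MDT keeps $uv$ and rejects $t$. So Theorem 1 of [4] fails for the procedure as stated.

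The GAG model itself is adequate, as the following construction shows.

**Claim 1** *Every relation $R_S(D)$ is represented by a GAG of polynomial size on $S$.*

*Proof:* Start with the complete graph on $S$ and the degraded elements $(\emptyset,\mathrm{De}(w))$ for $w\in S$. Pairs adjacent in $M$ receive no annotation. For any other pair $uv$, let the annotation graph be $B$ with added edges from $u$ and from $v$ to their respective children.

Let $T=v(t)$ and $A=\mathrm{An}(T)$. Algorithm MDT deletes exactly the vertices outside $A$. It keeps an edge $uv$ within $A$ exactly when $M$ has a path from $u$ to $v$ all of whose inner vertices are colliders in $T$. Such a pair is linked in $A$.

Conversely, a linked pair is joined by a path whose inner vertices are colliders in $A$. Cut this path at its inner vertices outside $T$. Each piece gives an edge that is kept, and the cut vertices are not in $Z$. So separation by $Z$ in the test graph agrees with the criterion of Lemma 1. □

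### 4.4 What remains open

By Theorem 1(b), $F(n,k)$ is polynomial for $\delta=O(\sqrt{n\log n})$ and superpolynomial for $\delta\ge\sqrt n\log^2n$. We have not closed this logarithmic gap, and the constants in (b) have not been optimized. We do not know whether the upper bounds in (b) and (c) hold under Algorithm L2. The general annotated graphs of Paz, Geva and Studený [5, 2000] use a different membership algorithm and are not covered by our bounds.
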